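\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx,multirow,xspace,tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\maxop}{\textsc{Max Open $k$-Influence}\xspace}
\newcommand{\maxcl}{\textsc{Max Closed $k$-Influence}\xspace}
\newcommand{\mcc}{\textsc{Multicolored Clique}\xspace}
\newcommand{\mcs}{\textsc{Monotone Circuit Satisfiability}\xspace}
\DeclareMathOperator{\thr}{thr}
\newcommand{\eps}{\varepsilon}
\newcommand{\fpt}{\mathsf{FPT}}
\newcommand{\wone}{\mathsf{W[1]}}
\newcommand{\wtwo}{\mathsf{W[2]}}
\newcommand{\wP}{\mathsf{W[P]}}
\newcommand{\opto}{\mathit{opt}_{\mathrm{op}}}
\newcommand{\optc}{\mathit{opt}_{\mathrm{cl}}}

\begin{document}
\sloppy

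\title{Tight Approximability of Influence Maximization with Majority and Constant Thresholds, Assuming $\fpt\neq\wone$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of choosing $k$ vertices of an $n$-vertex graph so as to activate as many vertices as possible, where a vertex turns active once the number of its active neighbors reaches its threshold.
For majority thresholds and for thresholds at most two, Bazgan, Chopin, Nichterlein and Sikora excluded the ratio $n^{1-\eps}$ in fpt-time with respect to $k$, unless $\fpt=\wtwo$.
Assuming $\fpt\neq\wone$, we determine the order of the best ratio in both cases, and the two answers differ.
If all thresholds equal two, no ratio $o(n)$ is achievable in fpt-time, even on bipartite graphs. The assumption is necessary for this statement.
For majority thresholds, every ratio $\omega(n/\log n)$ is achievable in fpt-time, and no ratio $O(n/\log n)$ is, even on bipartite graphs.
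In polynomial time, the best ratio for majority thresholds has order $n\log\log n/\log n$ if the chosen vertices count as activated, and order $n$ if they do not.
The algorithms are unconditional, and $o$ and $\omega$ are meant in the effective sense.
Under the same assumption we also settle a question of these authors on fpt cost approximation.
\end{abstract}

\section{Introduction}

Threshold processes are a standard model for the diffusion of opinions and products in a network~\cite{KKT03,Chen09}.
In the deterministic version, every vertex $v$ of an undirected graph has a threshold $\thr(v)$.
Some vertices, the \emph{seeds}, are active from the start, and any other vertex $v$ turns active as soon as it has $\thr(v)$ active neighbors.
Chen~\cite{Chen09} proved strong inapproximability results for finding the fewest seeds that activate the whole graph.
That problem has since been examined for many structural parameters and graph classes~\cite{BHLN11,NNUW13,Har17,DKS23}.

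We consider the maximization problem, which goes back to Kempe \textit{et al.}~\cite{KKT03}: activate as many vertices as possible with $k$ seeds.
It is called \maxcl if the seeds are counted in the objective and \maxop otherwise.
Bazgan \textit{et al.}~\cite{BCNS14a} showed that, unless $\fpt=\wtwo$, neither version has an $n^{1-\eps}$-approximation in fpt-time with respect to (w.r.t.) $k$.
Their result holds on bipartite graphs, both for majority thresholds and for thresholds at most two.
The upper bound they list for these cases is the trivial ratio $n$.

In a second paper~\cite{BCNS14b}, the same authors proved $\wP$-hardness of approximation for the minimization problem.
For the maximization problems with unrestricted thresholds, they gave a reduction from \textsc{Clique} whose no-instances have an optimum bounded by a function of $k$, and so excluded fpt cost approximations unless $\fpt=\wone$.
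They asked whether this extends to constant and to majority thresholds, and expected that it does.
Bliznets and Sagunov~\cite{BS18} later showed that, when all thresholds equal two, the exact problem is $\wone$-hard w.r.t.\ the number of activated vertices.
To our knowledge, the range between $n^{1-\eps}$ and $n$ has remained open for both kinds of restricted thresholds.

\paragraph{Our results}
We close this range for both objectives, in polynomial time and in fpt-time, assuming $\fpt\neq\wone$. Table~\ref{tab:results} lists the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & & \multicolumn{2}{c|}{\maxop} & \multicolumn{2}{c|}{\maxcl}\\
\hline
Thresholds & Ratio & poly-time & fpt-time & poly-time & fpt-time\\
\hline
\multirow{2}{*}{\shortstack{General, or\\ all equal to two}}
 & Achievable & $\eps n$ [Prop.~\ref{prop:linear}] & $\eps n$ & $\eps n$ & $\eps n$\\
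 & Excluded & $o(n)$ & $o(n)$ [Th.~\ref{th:two}] & $o(n)$ & $o(n)$ [Th.~\ref{th:two}]\\
\hline
\multirow{2}{*}{Majority}
 & Achievable & $\eps n$ & $\omega(\frac{n}{\log n})$ [Cor.~\ref{cor:ratios}] & $\eps\frac{n\log\log n}{\log n}$ [Cor.~\ref{cor:ratios}] & $\omega(\frac{n}{\log n})$ [Cor.~\ref{cor:ratios}]\\
 & Excluded & $o(n)$ [Th.~\ref{th:poly}] & $O(\frac{n}{\log n})$ [Th.~\ref{th:maj}] & $o(\frac{n\log\log n}{\log n})$ [Th.~\ref{th:poly}] & $O(\frac{n}{\log n})$ [Th.~\ref{th:maj}]\\
\hline
\end{tabular}}
\caption{The achievable ratios are unconditional, and $\eps>0$ is an arbitrary constant. The exclusions assume $\fpt\neq\wone$. All of them are proved for bipartite graphs, except the polynomial-time bound for \maxop with majority thresholds.}
\label{tab:results}
\end{table}

When all thresholds equal two, we prove that it is $\wone$-hard to tell whether $k$ seeds can activate the whole graph or no $k$ seeds activate more than $100k^4$ vertices.
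Majority thresholds admit no such gap.
For them we give an algorithm that, for any $\ell$, finds a solution of value at least $\min\{\ell,\mathit{opt}/2^k\}$ in time $(33k)^{k+2\ell}n^{O(1)}$.
This yields sublinear ratios, and a single reduction shows that their orders cannot be improved.
It also follows that \maxcl with majority thresholds has an fpt cost approximation, contrary to the expectation in~\cite{BCNS14b}.
In the other three cases of that question there is none unless $\fpt=\wone$ (Corollary~\ref{cor:cost}).

The assumption $\fpt\neq\wone$ is stronger than the one in~\cite{BCNS14a}.
For thresholds two it cannot be avoided, since $\fpt=\wone$ would give an $o(n)$-approximation in fpt-time (Proposition~\ref{prop:converse}).
As a by-product, our construction also gives the ratio $n^{1-\eps}$ of~\cite{BCNS14a} under the weaker assumption $\fpt\neq\wP$ (Theorem~\ref{th:wp}).

In the reductions of~\cite{BCNS14a}, the number of vertices activated in a no-instance can be polynomial in the size of the source instance, which limits the gap to $n^{1-\eps}$.
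We check a solution along in-trees, so that a seed activates only a few short paths.
With thresholds two, these trees can be flat.
With majority thresholds, arity $d$ costs about $d$ additional seeds and leaves paths of length about $\log n/\log d$.
The three lower bounds for majority thresholds come from three choices of $d$.

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:hard} proves the lower bounds and Section~\ref{sec:alg} gives the matching algorithms.
Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries \& Basic Observations}\label{sec:prelim}

\paragraph{Graph terminology}
Graphs are simple and undirected, and $n$ is the number of vertices of the graph $G=(V,E)$ in which the propagation takes place.
We write $N(v)$ for the neighborhood of $v$ and $G[C]$ for the subgraph induced by $C\subseteq V$.
The set of vertices outside $C$ that have a neighbor in $C$ is denoted by $\partial C$.
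Logarithms are binary.

\paragraph{Parameterized complexity}
\emph{Fpt-time} means time $f(k)\,n^{O(1)}$ with $f$ computable.
We refer to~\cite{FG06} for the classes $\fpt\subseteq\wone\subseteq\wtwo\subseteq\wP$ and use three known results.

First, \mcc is $\wone$-hard w.r.t.\ $q$~\cite{FHRV09}.
Its input is a graph $H$ on $N$ vertices, partitioned into nonempty independent sets $V_1,\dots,V_q$, and the question is whether $H$ has a clique of size $q$.
We assume that $q\geq4$ and that each vertex has a neighbor in every class other than its own; vertices violating this can be deleted repeatedly.
Second, \mcs is $\wP$-hard w.r.t.\ $\kappa$~\cite{ADF95}.
It asks whether a circuit of \textsc{and} and \textsc{or} gates can be satisfied by setting $\kappa$ inputs to true.
Third, deciding whether a finite relational structure satisfies an existential first-order sentence is in $\wone$ w.r.t.\ the length of the sentence~\cite{FG06}.

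\paragraph{Approximation}
An \emph{$r(n)$-approximation} returns a solution of value at least $\mathit{opt}/r(n)$.
We require this only for sufficiently large $n$, where we assume $r(n)\geq1$.
As is usual in parameterized complexity~\cite{FG06}, the symbols $o$ and $\omega$ are effective.
That is, $r=o(s)$, or equivalently $s=\omega(r)$, means that $r(n)\leq s(n)/\iota(n)$ for all large $n$ and some computable, nondecreasing, unbounded function $\iota$.

Let $\rho\geq1$ be a computable function such that $x/\rho(x)$ is nondecreasing and unbounded.
An \emph{fpt cost $\rho$-approximation}~\cite{CGG06,BCNS14b} receives an instance $I$ and an integer $\ell\geq1$, and runs in time $f(\ell)|I|^{O(1)}$ for a computable $f$.
It must reject if $\mathit{opt}(I)<\ell$ and accept if $\ell\leq\mathit{opt}(I)/\rho(\mathit{opt}(I))$.

\paragraph{Problems definition}
An instance consists of a graph $G$, a function $\thr\colon V\to\mathbb{N}$ and an integer $1\leq k\leq n$.
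The thresholds are \emph{majority thresholds} if $\thr(v)=\lceil\deg(v)/2\rceil$ for all $v$.
Starting from a seed set $S$, each round activates all vertices $v$ having at least $\thr(v)$ active neighbors.
Let $\sigma[S]$ be the final active set and let $\sigma(S)=\sigma[S]\setminus S$.
Over all $S$ with $|S|\leq k$, \maxcl maximizes $|\sigma[S]|$ and \maxop maximizes $|\sigma(S)|$.
We denote the optima by $\optc$ and $\opto$. Clearly $\opto\leq\optc\leq k+\opto$.

\paragraph{Basic results}
Call $U\subseteq V$ \emph{saturated} if every $v\notin U$ has fewer than $\thr(v)$ neighbors in $U$.
Then $\sigma[S]$ is the smallest saturated set containing $S$.
We also need the following observation from~\cite{BCNS14a}.

\begin{lemma}\label{lem:opcl}
Let $r\geq1$. A solution $S$ with $|\sigma(S)|\geq\opto/r$ can be turned in polynomial time into a solution $S'$ with $|\sigma[S']|\geq\optc/r$.
\end{lemma}

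\begin{proof}
Add inactive vertices to $S$ one at a time, until there are $k$ seeds or everything is activated.
Then $|\sigma[S']|\geq\min\{n,\,k+\opto/r\}\geq\optc/r$.
\end{proof}

\section{Parameterized inapproximability}\label{sec:hard}

All our lower bounds use one construction, which we first describe in a directed setting.
A \emph{network} is a digraph without loops or parallel arcs whose nodes have thresholds in $\{1,2\}$.
Propagation and saturated sets are defined as before, counting in-neighbors only.
Throughout this section, $\kappa\geq6$, $d\geq2$ and $h\geq\kappa$ are integers.

\begin{definition}
A \emph{$(d,h)$-verifier} is an acyclic network $F$, consisting of at least $\kappa$ \emph{inputs} and of \emph{gates}, with the following properties.
\begin{itemize}
\item Inputs have in-degree $0$ and threshold $1$. The in-degree of a gate is at least its threshold and at most $d$.
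\item One gate, the \emph{root}, has out-degree $0$. All other nodes have out-degree $1$ or $2$.
\item From each gate at most $h$ gates are reachable, itself included.
\end{itemize}
It is \emph{$\kappa$-satisfiable} if some set of at most $\kappa$ inputs activates the root.
\end{definition}

An \emph{\textsc{and}-chain} over nodes $u_1,\dots,u_s$, where $s\geq2$, consists of new gates $p_2,\dots,p_s$ of threshold two.
The in-neighbors of $p_2$ are $u_1$ and $u_2$, and those of $p_i$ for $i\geq3$ are $p_{i-1}$ and $u_i$. Its root is $p_s$.
An \emph{\textsc{or}-tree} over a nonempty set of nodes is an in-tree that has these nodes as its leaves and has at least one inner node.
Its inner nodes are new gates of threshold one and in-degree at most $d$.
The next lemma represents a clique by its edges, as in~\cite{FHRV09}.

\begin{lemma}\label{lem:verifier}
Let $H$ be an instance of \mcc and let $d\geq2$. Put
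\[
\kappa=\binom q2,\qquad h=\kappa+2\left\lceil\frac{\log N}{\log d}\right\rceil .
\]
One can build in polynomial time a $(d,h)$-verifier that is $\kappa$-satisfiable if and only if $H$ is a yes-instance.
\end{lemma}

\begin{proof}
The inputs are the edges of $H$.
For every $i$, every $v\in V_i$ and every $j\neq i$, build an \textsc{or}-tree over the edges between $v$ and $V_j$.
For every $v$, build an \textsc{and}-chain over the roots of its $q-1$ trees, and call the root of this chain $a_v$.
For every $i$, build an \textsc{or}-tree over $\{a_v:v\in V_i\}$.
Finish with an \textsc{and}-chain over the roots of these $q$ trees.

Every tree has at most $N$ leaves, so it can be given at most $\lceil\log N/\log d\rceil$ levels of gates.
Inputs have out-degree two and gates have out-degree at most one.
Hence a gate reaches at most $2\lceil\log N/\log d\rceil+(q-2)+(q-1)\leq h$ gates.

The $\kappa$ edges of a clique of size $q$ activate the root.
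Conversely, suppose that a set $P$ of at most $\kappa$ edges activates the root.
Then each $V_i$ contains a vertex $v_i$ that is joined to every other class by an edge of $P$.
So $P$ has exactly one edge between any two classes $V_i$ and $V_j$, and this edge is $v_iv_j$.
Thus $v_1,\dots,v_q$ form a clique.
\end{proof}

\paragraph{Basic Reduction}
Let $F$ be a $(d,h)$-verifier with input set $J$, and let $M\geq|J|$ be an integer.
We define a network $\mathcal N$ that consists of $J$ and of $M$ \emph{layers}, each made of $\kappa+1$ disjoint \emph{blocks} of gates.
\begin{itemize}
\item A block of the first layer is a copy of the gates of $F$. All these copies read the same inputs $J$.
\item A block of any later layer is an \textsc{and}-chain over the $\kappa+1$ roots of the blocks of the preceding layer.
\item Every input receives one arc from the root of some block, with different blocks used for different inputs.
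\end{itemize}
Copies of a circuit and arcs leading back to the inputs were used in~\cite{BCNS14b} for the minimization problem.
From now on, ``root'' means the root of a block.
In $\mathcal N$, all in-degrees are at most $d$ and all out-degrees are at most $2\kappa+2$. Roots have out-degree at most $\kappa+2$.

\begin{lemma}\label{lem:network}
If $F$ is $\kappa$-satisfiable, then some set of exactly $\kappa$ inputs activates all of $\mathcal N$.
Otherwise, every set of at most $\kappa$ nodes of $\mathcal N$ activates at most $9\kappa^2h$ nodes, the seeds included.
\end{lemma}

\begin{proof}
Extend a satisfying set to exactly $\kappa$ inputs.
It activates the roots of the first layer, then all later layers, and hence all inputs.
The inputs activate the rest of the first layer, because $F$ is acyclic and the threshold of a gate is at most its in-degree.

Now let $F$ not be $\kappa$-satisfiable, and let $P$ be a set of at most $\kappa$ seeds.
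Call a block \emph{clean} if it is disjoint from $P$.
Consider a moment at which no root of a clean block is active, as is the case at the start.
At most $\kappa$ roots are then active.
At most $\kappa$ inputs are active as well.
Indeed, an active input lies in $P$ or receives its arc from a block that meets $P$, and this assigns different elements of $P$ to different inputs.
A clean block of the first layer needs more than $\kappa$ active inputs to activate its root, and a clean block of a later layer needs $\kappa+1$ active roots.
So no root of a clean block is active after the next round either.
By induction, at most $\kappa$ roots and at most $\kappa$ inputs are ever active.

Call the seeds, the active roots and the active inputs \emph{origins}. There are at most $3\kappa$ of them.
Every other active node is a non-root gate with an in-neighbor that was activated earlier.
Follow such in-neighbors backwards until an origin is met.
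Arcs leaving non-root gates stay inside their block, so the node is reachable, within one block, from an out-neighbor of that origin.
Within its block, a gate reaches at most $h$ gates.
The number of active nodes is therefore at most $3\kappa(1+(2\kappa+2)h)\leq9\kappa^2h$.
\end{proof}

We turn $\mathcal N$ into an undirected graph $G_0$, using a shortened form of Chen's directed edge gadget~\cite{Chen09}.
The nodes keep their thresholds.
An arc $a=(u,v)$ is replaced by a \emph{gadget} with \emph{tail} $u$ and \emph{head} $v$.
It has three new vertices $b_a,c_a,y_a$, with thresholds $1,1,2$, and the edges $ub_a$, $b_ac_a$, $c_ay_a$, $uy_a$, $y_av$ (see Figure~\ref{fig:gadget}).
The graph $G_0$ is bipartite: the nodes and the vertices $c_a$ form one side.

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=7mm,inner sep=1pt}]
\node[v] (u) at (0,0) {$u$};
\node[v,label=left:$1$] (b) at (0,1.3) {$b_a$};
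\node[v,label=right:$1$] (c) at (1.8,1.3) {$c_a$};
\node[v,label=below:$2$] (y) at (1.8,0) {$y_a$};
\node[v] (h) at (3.6,0) {$v$};
\draw (u)--(b)--(c)--(y)--(u);
\draw (y)--(h);
\end{tikzpicture}
\caption{The gadget of an arc $a=(u,v)$ with the thresholds of its vertices. Those of $b_a$ and $y_a$ are majority thresholds.}
\label{fig:gadget}
\end{figure}

The \emph{zone} $Z(u)$ of a node $u$ consists of $u$ and the vertices of all gadgets with tail $u$.
For a set $A$ of nodes let $Z(A)=\bigcup_{u\in A}Z(u)$.
The zones partition $V(G_0)$, and
\[
|Z(u)|\leq1+3(2\kappa+2)\leq8\kappa .
\]
This bound does not depend on the in-degree of $u$. We use two properties of $G_0$.
\begin{enumerate}
\item[(P1)] If a set of nodes activates $A$ in $\mathcal N$, then it activates $Z(A)$ in $G_0$.
\item[(P2)] If $A$ is saturated in $\mathcal N$, then $Z(A)$ is saturated in $G_0$.
\end{enumerate}
Property (P1) holds because an active tail activates $b_a$, $c_a$ and $y_a$ in turn.
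For (P2), let $u\notin A$.
The neighbors of $u$ in $Z(A)$ are the vertices $y_{(p,u)}$ with $p\in A$, and there are fewer than $\thr(u)$ of them.
In a gadget with tail $u$, the vertices $b_a$ and $c_a$ have no neighbor in $Z(A)$, and the only possible such neighbor of $y_a$ is the head.

The next two lemmas adapt $G_0$ to the two kinds of thresholds.
Both take a $(d,h)$-verifier $F$ and an integer $n_0$.
In time polynomial in $|F|+\kappa+d+h+n_0$, they produce instances with $n\geq n_0$ vertices.

\begin{lemma}\label{lem:two}
One can construct a bipartite instance with $k=\kappa$ and all thresholds equal to two such that the following holds.
If $F$ is $\kappa$-satisfiable, then $\optc=n$ and $\opto\geq n/2$.
Otherwise, $\optc\leq75\kappa^3h$.
\end{lemma}

\begin{proof}
Build $G_0$ with $M=\max\{|J|,n_0\}$.
Add a vertex $z$ adjacent to all nodes of threshold one and to all $c_a$.
Add a vertex $z'$ adjacent to all $b_a$.
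Set every threshold to two.
The graph is still bipartite, and once $z$ and $z'$ are active, the other vertices behave as in $G_0$.

Suppose that $F$ is $\kappa$-satisfiable and take the $\kappa$ inputs from Lemma~\ref{lem:network}.
Replace two of them, each by a vertex $b_a$ from its zone.
The first round activates $z$ and $z'$, after which the two replaced inputs become active.
By (P1), the whole graph is activated. Since $n\geq2\kappa$, we also get $\opto\geq n/2$.

Otherwise, let $S$ be a set of at most $\kappa$ seeds.
Let $A$ be the set activated in $\mathcal N$ by the nodes whose zones meet $S$.
By (P2), the set $Z(A)\cup\{z,z'\}$ is saturated, and it contains $S$.
By Lemma~\ref{lem:network}, it has at most $8\kappa\cdot9\kappa^2h+2\leq75\kappa^3h$ vertices.
\end{proof}

For majority thresholds we use additional seeds that offset the thresholds, and a long sequence of complete bipartite graphs.
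Both devices appear, with one additional seed, in~\cite{BCNS14a}; see also~\cite{NNUW13}.
Here the number of additional seeds may be far larger than $\kappa$, so we must show that spending them elsewhere achieves little.

\begin{lemma}\label{lem:maj}
One can construct two instances $I_1$ and $I_2$ with majority thresholds and $k\leq4\kappa d$, where $I_1$ is bipartite, such that the following holds.
If $F$ is $\kappa$-satisfiable, then $\opto\geq n/2$ in each of them.
Otherwise,
\[
\optc(I_1)\leq75\kappa^3(h+d)\qquad\text{and}\qquad\opto(I_2)\leq72\kappa^3h .
\]
\end{lemma}

\begin{proof}
\emph{Construction.}
Put
\[
D=d+4\kappa+4,\qquad k=D+\kappa,\qquad B=75\kappa^3(h+d),\qquad w=2B+1 .
\]
Then $k\leq d+6\kappa\leq4\kappa d$ and $k+72\kappa^3h\leq B$.
Build $G_0$ with $M=\max\{|J|,w^2,n_0\}$.

Add a \emph{ladder} consisting of sets $X_1,\dots,X_T$ of $w$ vertices each, with all edges between consecutive sets. The length $T$ is fixed below.
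Make every vertex of $X_1$ the head of $w$ new gadgets, using $w^2$ distinct roots as the tails.
The vertices of a new gadget join the zone of its tail.
Every node is still the tail of at most $2\kappa+2$ gadgets, so zones still have at most $8\kappa$ vertices.

The union $K$ of the zones is the \emph{core}.
For $x\in K$, let $t(x)\in\{1,2\}$ be the threshold and $\delta(x)$ the degree that $x$ has at this point.
Note that $\delta(x)\leq d+2(2\kappa+2)=D$.
The two instances differ in the choice of a set $Q\subseteq K$.
For $I_1$, it consists of the nodes and the vertices $c_a$. For $I_2$, it is all of $K$.

Add a set $W$ of $D$ \emph{hubs}, each adjacent to all of $Q$.
For each $x\in Q$ add $D+2t(x)-\delta(x)$ \emph{dummies of $x$}, each adjacent to $x$ and to all of $X_T$.
Finally, let $m$ be the number of vertices outside the ladder and set $T=2m+1$.
Then $n=m+(2m+1)w\leq4mw$.
The graph of $I_1$ is bipartite, one side being the union of $Q$ and the sets $X_i$ with $i$ odd.

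The majority thresholds are as follows.
\begin{itemize}
\item A vertex $x\in Q$ has degree $2(D+t(x))$ and threshold $D+t(x)$.
\item A vertex $x\in K\setminus Q$ is some $b_a$ of degree two or some $y_a$ of degree three. It has threshold $t(x)$.
\item Every vertex outside the core has degree at least $w$, and so its threshold exceeds $B$. The vertices of $X_1,\dots,X_{T-1}$ have threshold exactly $w$.
\end{itemize}

\emph{Satisfiable verifiers.}
Take as seeds $W$ and the $\kappa$ inputs from Lemma~\ref{lem:network}.
By (P1), they activate all nodes and hence the whole core. Then $X_1,\dots,X_{T-1}$ are activated in turn.
Thus $\opto\geq2mw\geq n/2$.

\emph{Unsatisfiable verifiers.}
Let $|S|\leq k$.
Let $\sigma'[S]$ be the final set of the \emph{restricted process}, in which propagation may activate core vertices only.
If $|\sigma'[S]|\leq B$, then no vertex outside the core reaches its threshold, and so $\sigma[S]=\sigma'[S]$.
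We start with the following statement.
\begin{quote}
$(\ast)$ For every set $S_0$ of at most $\kappa$ vertices there is a set $Z\subseteq K$ with $|Z|\leq72\kappa^3h$ such that each core vertex $x$ outside $U=W\cup S_0\cup Z$ has fewer than $\thr(x)$ neighbors in $U$.
\end{quote}
To prove it, let $P$ be the set of nodes whose zone contains a vertex of $S_0$ or a vertex with a dummy in $S_0$. Then $|P|\leq\kappa$.
Let $A$ be the set activated by $P$ in $\mathcal N$, and put $Z=Z(A)$.
Lemma~\ref{lem:network} gives the bound on $|Z|$, and $U\cap K=Z$.
Let $x\in K\setminus Z$. No dummy of $x$ lies in $U$.
The proof of (P2) allows the head of a gadget to be in the set, so it also covers the gadgets with head in $X_1$.
It shows that $x$ has fewer than $t(x)$ neighbors in $U\setminus W$.
The hubs add $D$ neighbors if $x\in Q$ and none otherwise. This proves $(\ast)$.

\textbf{Case 1:} the instance is $I_2$.
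Let $j=|W\setminus S|$. Then $|S\setminus W|\leq\kappa+j$, so we can split $S\setminus W$ into sets $S_0$ and $S_1$ with $|S_0|\leq\kappa$ and $|S_1|\leq j$.
Apply $(\ast)$ to $S_0$.
The set $S\cup Z$ arises from $U$ by removing $j$ hubs and adding at most $j$ vertices.
Every core vertex is adjacent to all hubs, so it has no more neighbors in $S\cup Z$ than in $U$.
Hence $\sigma'[S]\subseteq S\cup Z$, a set of size at most $B$.
It follows that $\sigma(S)\subseteq Z$, as required.

\textbf{Case 2:} the instance is $I_1$ and $W\subseteq S$.
Applying $(\ast)$ to $S_0=S\setminus W$ gives $|\sigma'[S]|\leq k+72\kappa^3h\leq B$.

\textbf{Case 3:} the instance is $I_1$ and $W\not\subseteq S$.
At most $D-1$ hubs are active in the restricted process.
Call a gadget \emph{marked} if $S$ contains one of $b_a,c_a,y_a$ or a dummy of $c_a$.
Consider an unmarked gadget with tail $u$ and head $v$.
Its vertex $c_a$ has threshold $D+1$, so it can become active only after both $b_a$ and $y_a$.
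Consequently, $b_a$ can become active only after $u$, and $y_a$ only after both $u$ and $v$.
Thus an unmarked gadget never helps to activate its tail or its head, and it contains an active vertex only if its tail is active.

Nodes have threshold at least $D+1$.
So every active node is a seed, or has a dummy in $S$, or is the tail or head of a marked gadget.
Each seed accounts for at most two such nodes and marks at most one gadget.
Every active vertex is a seed, lies in a marked gadget, or lies in the zone of an active node. Therefore
\[
|\sigma'[S]|\leq k+3k+2k\cdot8\kappa\leq17\kappa k\leq68\kappa^2d\leq B .
\]
In Cases 2 and 3 we conclude that $|\sigma[S]|=|\sigma'[S]|\leq B$.
\end{proof}

\paragraph{Inapproximability results}
In the next three proofs we apply Lemma~\ref{lem:verifier} to an instance of \mcc, followed by Lemma~\ref{lem:two} or Lemma~\ref{lem:maj} with $n_0=N$.
Yes-instances get an optimum of at least $n/2$.
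If no-instances get an optimum of at most $\beta$, then an $r(n)$-approximation decides the instance whenever
\begin{equation}\label{eq:gap}
\frac{n}{2r(n)}>\beta .
\end{equation}
It suffices to verify \eqref{eq:gap} when $N$ exceeds a computable function of $q$.
The remaining instances can be solved by exhaustive search in time depending only on $q$.

\begin{theorem}\label{th:two}
On bipartite graphs with all thresholds equal to two, it is $\wone$-hard w.r.t.\ $k$ to distinguish $\optc=n$ from $\optc\leq100k^4$.
Unless $\fpt=\wone$, neither \maxcl nor \maxop has an $o(n)$-approximation in fpt-time on these instances.
\end{theorem}

\begin{proof}
Take $d=N$, so that $h=\kappa+2\leq\frac43\kappa$.
Lemma~\ref{lem:two} gives $k=\kappa$ and $\beta=100\kappa^4$, which proves the first claim.
If $r(n)\leq n/\iota(n)$, then \eqref{eq:gap} holds as soon as $\iota(N)>200\kappa^4$.
\end{proof}

\begin{theorem}\label{th:maj}
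Unless $\fpt=\wone$, there is no constant $C$ for which \maxcl or \maxop with majority thresholds has a $(Cn/\log n)$-approximation in fpt-time, even on bipartite graphs.
\end{theorem}

\begin{proof}
We may assume that $C$ is a positive integer.
Take $d=2^{600C\kappa^3}$ and the instance $I_1$ of Lemma~\ref{lem:maj}.
Both $d$ and $k$ depend only on $q$, so the construction and the approximation algorithm run in fpt-time w.r.t.\ $q$.
We have
\[
\beta=75\kappa^3(h+d)\leq75\kappa^3(\kappa+2+d)+\frac{\log N}{4C}.
\]
The left-hand side of \eqref{eq:gap} is at least $(\log N)/(2C)$.
So \eqref{eq:gap} holds once $\log N>300C\kappa^3(\kappa+2+d)$.
\end{proof}

Against polynomial-time algorithms, we may let $d$, and with it $k$, grow with $N$.

\begin{theorem}\label{th:poly}
Consider majority thresholds and assume $\fpt\neq\wone$.
Then \maxcl has no polynomial-time $o(n\log\log n/\log n)$-approximation, even on bipartite graphs.
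On general graphs, \maxop has no polynomial-time $o(n)$-approximation.
\end{theorem}

\begin{proof}
For the first claim take $d=\lceil\sqrt{\log N}\,\rceil$ and the instance $I_1$.
Write $\lambda=\log N/\log\log N$.
If $N$ is large in terms of $q$, then $h+d\leq\kappa+2+4\lambda+d\leq5\lambda$, so we can take $\beta=375\kappa^3\lambda$.
Suppose that $r(n)\leq n\log\log n/(\iota(n)\log n)$.
Since $n\geq N$, the left-hand side of \eqref{eq:gap} is at least $\iota(N)\lambda/2$ for large $N$.
This exceeds $\beta$ once $\iota(N)>750\kappa^3$.

For the second claim take $d=N$ and the instance $I_2$.
No-instances have $\opto\leq72\kappa^3(\kappa+2)\leq100\kappa^4$, and \eqref{eq:gap} follows as in Theorem~\ref{th:two}.
Both constructions take time polynomial in $N$.
\end{proof}

Finally, we use an arbitrary monotone circuit as the verifier, in the spirit of~\cite{BCNS14b}.

\begin{theorem}\label{th:wp}
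Let $0<\eps<1$. Unless $\fpt=\wP$, neither \maxcl nor \maxop has an $n^{1-\eps}$-approximation in fpt-time.
This holds on bipartite graphs, both with majority thresholds and with all thresholds equal to two.
\end{theorem}

\begin{proof}
Take an instance of \mcs with parameter $\kappa$, and delete all nodes from which the output cannot be reached.
If $\kappa<6$ or fewer than $\kappa$ inputs remain, the instance is solvable in polynomial time.
Otherwise, reduce all in-degrees and out-degrees to at most two by inserting binary trees.
Give binary \textsc{and} gates threshold two and all other nodes threshold one.
The result is a $(2,h)$-verifier, where $h$ is its number of nodes.
Let $\beta=75\kappa^3(h+2)$ and $n_0=(2\beta+1)^{\lceil1/\eps\rceil}$.
Take the instance of Lemma~\ref{lem:two} or the instance $I_1$ of Lemma~\ref{lem:maj}.
It is built in polynomial time and has $k\leq8\kappa$.
Inequality \eqref{eq:gap} holds because $n^\eps/2>\beta$.
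\end{proof}

\section{Approximation algorithms}\label{sec:alg}

We now show that the bounds of Theorems~\ref{th:two}, \ref{th:maj} and~\ref{th:poly} are tight.

\subsection{Majority thresholds}

This subsection uses only that $\thr(v)\geq\deg(v)/2$ for all $v$.
It is folklore that under this condition, activating a vertex never increases the number of edges leaving the active set.
We need a local form of this fact that does not involve the degrees of the seeds.

Fix a set $S$ of at most $k$ seeds.
List $\sigma(S)$ as $v_1,v_2,\dots$ in order of activation, breaking ties arbitrarily, and put $A_i=\{v_1,\dots,v_i\}$.
A \emph{piece} is the union of the vertex sets of some connected components of one graph $G[A_i]$.

\begin{lemma}\label{lem:piece}
Every piece $C$ satisfies $C\subseteq\sigma(S\cap\partial C)$ and $|\partial C|\leq k+k|C|$.
\end{lemma}

\begin{proof}
Let $C$ be a union of components of $G[A_i]$, so that $\partial C\cap A_i=\emptyset$.
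For $v_j\in C$, call an edge $v_ju$ \emph{backward at $v_j$} if $u\in S\cup A_{j-1}$, and \emph{forward at $v_j$} otherwise.
There are at least $\thr(v_j)$ backward edges at $v_j$.
Each of them ends in $S\cap\partial C$ or in $C\cap A_{j-1}$, so the first claim follows by induction on $j$.

At each vertex of $C$ there are at least as many backward edges as forward edges. Sum this inequality over $C$.
An edge inside $C$ is backward at one end and forward at the other, so these edges cancel.
The remaining backward edges join $C$ to $S$, and there are at most $k|C|$ of them.
The remaining forward edges are exactly those joining $C$ to $\partial C\setminus S$.
Hence $|\partial C\setminus S|\leq k|C|$.
\end{proof}

So the boundary of a piece is only linear in its size.
This allows us to list the small pieces by the kind of branching that Fomin and Villanger~\cite{FV12} use for connected sets with few neighbors.

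\begin{theorem}\label{th:alg}
Given an instance with majority thresholds and an integer $\ell\geq1$, one can compute in time $(33k)^{k+2\ell}\,n^{O(1)}$ a set $S'$ of at most $k$ vertices with
\[
|\sigma(S')|\geq\min\{\ell,\ \opto/2^k\}.
\]
\end{theorem}

\begin{proof}
\emph{Algorithm.}
We may assume that $\ell\leq n$.
For each vertex $v$, partition $N(v)$ into \emph{groups}.
If $\deg(v)<4(k+\ell)$, there is just one group.
Otherwise, choose any partition into groups of size at least $2(k+\ell)$ and less than $4(k+\ell)$.
A \emph{starting set} is a group or a single vertex.

Let $s=k+2\ell$.
Consider each starting set $Y$, together with each word of length $(k+5)s$ over $\{\mathsf{in},\mathsf{seed},\mathsf{out}\}$ in which at most $s$ letters differ from $\mathsf{out}$.
Put the vertices of $Y$ in a queue.
Repeatedly remove the first vertex of the queue and label it with the next letter of the word.
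If the letter is $\mathsf{in}$, append all neighbors of this vertex that have never been queued.
Vertices are always inserted according to a fixed order of $V$.
Stop when the queue or the word is exhausted.
The set of vertices labeled $\mathsf{seed}$ is a \emph{candidate} if it has at most $k$ elements.
Return a candidate $S'$ that maximizes $|\sigma(S')|$.

\emph{Correctness.}
Let $S$ be an optimal solution of \maxop, and define pieces with respect to $S$.
We claim that $S\cap\partial C$ is a candidate whenever $C$ is a piece with $|C|\leq2\ell$ and some starting set $Y$ meets all components of $G[C]$.
To see this, run the procedure from $Y$ with the label $\mathsf{in}$ on $C$, the label $\mathsf{seed}$ on $S\cap\partial C$, and the label $\mathsf{out}$ elsewhere.
It visits exactly $Y\cup C\cup\partial C$. By Lemma~\ref{lem:piece}, this set has at most
\[
4(k+\ell)+2\ell+k+2k\ell\leq(k+5)s
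\]
vertices, and at most $s$ labels differ from $\mathsf{out}$.
So the sequence of labels, padded with $\mathsf{out}$, is one of the words considered. This proves the claim.
If $\sigma(S)=\emptyset$ there is nothing more to prove. Otherwise there are two cases.

\textbf{Case 1:} every component of $G[\sigma(S)]$ has at most $\ell$ vertices.
Classify the components $C$ by the set $S\cap\partial C$.
There are at most $2^k$ classes, so the components of some class contain at least $\opto/2^k$ vertices in total.
Their common set $S\cap\partial C$ activates all of them, by Lemma~\ref{lem:piece}.
It is a candidate, by the claim applied to one of these components and a single vertex of it.

\textbf{Case 2:} some component of $G[\sigma(S)]$ has more than $\ell$ vertices.
Let $i$ be the least index for which $G[A_i]$ has a component with more than $\ell$ vertices.
Then every component of $G[A_{i-1}]$ has at most $\ell$ vertices.

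We show that for some group $Y\subseteq N(v_i)$, the components of $G[A_{i-1}]$ meeting $Y$ have at least $\ell$ vertices in total.
If $\deg(v_i)<4(k+\ell)$, this holds for $Y=N(v_i)$ by the choice of $i$.
Otherwise, recall that at least half of $N(v_i)$ lies in $S\cup A_{i-1}$.
The same is then true of some group $Y$.
As $|Y|\geq2(k+\ell)$, this group contains at least $\ell$ vertices of $A_{i-1}$.

Collect components of $G[A_{i-1}]$ meeting $Y$, one at a time, until their union $C$ has at least $\ell$ vertices.
Then $C$ is a piece with $\ell\leq|C|<2\ell$.
By the claim, $S\cap\partial C$ is a candidate, and by Lemma~\ref{lem:piece} its value is at least $\ell$.

\emph{Running time.}
There are $O(n^2)$ starting sets, and the number of words is
\[
\sum_{j=0}^{s}\binom{(k+5)s}{j}2^j\leq\bigl(2e(k+5)\bigr)^s\leq(33k)^s .
\]
Each pair of a starting set and a word is processed in polynomial time.
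\end{proof}

\begin{corollary}\label{cor:ratios}
The following holds for majority thresholds.
\begin{enumerate}
\item[(i)] For every $r=\omega(n/\log n)$, both \maxop and \maxcl have an $r(n)$-approximation in fpt-time.
\item[(ii)] For every $\eps>0$, \maxcl has a polynomial-time $(\eps\,n\log\log n/\log n)$-approximation.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\opto\leq n$, Theorem~\ref{th:alg} gives the ratio $\max\{2^k,n/\ell\}$ for \maxop.
By Lemma~\ref{lem:opcl}, it gives the same ratio for \maxcl.

(i) Let $r(n)\geq\iota(n)\,n/\log n$ and take $\ell=\lceil\log n/\log(33k)\rceil$.
The running time is $(33k)^{k+2}n^{O(1)}$.
The ratio is at most $r(n)$ provided that $\iota(n)\geq\log(33k)$ and $n/\log n\geq2^k$.
If one of these conditions fails, then $n$ is bounded by a computable function of $k$, and we try all seed sets.

(ii) We may assume that $\eps$ is rational. Take $\ell=\lceil\log n/(\eps\log\log n)\rceil$.
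If $k\geq\ell$, then any $k$ vertices achieve the ratio $n/\ell$.
If $k<\ell$, then the algorithm runs in time $(33\ell)^{3\ell}n^{O(1)}$, which is polynomial for fixed $\eps$.
Its ratio is $n/\ell$, because $2^k\leq2^\ell\leq n/\ell$ for large $n$.
\end{proof}

We can now answer the question from~\cite{BCNS14b}.
Recall that in a cost approximation, the parameter is the cost $\ell$ alone.

\begin{corollary}\label{cor:cost}
\maxcl with majority thresholds has an fpt cost $\rho$-approximation for $\rho(x)=x/\max\{1,\frac12\log x\}$.
Unless $\fpt=\wone$, there is no fpt cost approximation for \maxop with majority thresholds, nor for either problem with all thresholds equal to two.
\end{corollary}

\begin{proof}
If $k\geq\ell$, accept; this is correct because $\optc\geq k$.
Otherwise run the algorithm of Theorem~\ref{th:alg}, and accept if and only if $|\sigma[S']|\geq\ell$.
Acceptance implies $\optc\geq\ell$.
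Conversely, let $k<\ell\leq\optc/\rho(\optc)$.
Then $\ell\geq2$, so $\optc\geq4^\ell$ and $\opto\geq4^\ell-\ell\geq2^k\ell$. Hence the algorithm accepts.

For the negative statements, use the reductions with $d=N$ from Theorems~\ref{th:two} and~\ref{th:poly}, and set $\ell=100\kappa^4+1$.
A cost approximation rejects all no-instances.
Yes-instances have an optimum of at least $N/2$, so they are accepted once $N$ exceeds a computable function of $q$.
\end{proof}

\subsection{General thresholds}

We finish with two simple results that complement Theorem~\ref{th:two}.
Both rest on the following observation.
We have $\opto\geq p$ if and only if there are distinct vertices $v_1,\dots,v_p$ and a set $S$ of at most $k$ other vertices such that
\begin{equation}\label{eq:witness}
|N(v_i)\cap(S\cup\{v_1,\dots,v_{i-1}\})|\geq\thr(v_i)\qquad\text{for }i=1,\dots,p .
\end{equation}
Any such set $S$ has $|\sigma(S)|\geq p$.

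\begin{proposition}\label{prop:linear}
For every $\eps>0$, \maxop and \maxcl with arbitrary thresholds have a polynomial-time $\eps n$-approximation.
\end{proposition}

\begin{proof}
Let $\ell=\lceil1/\eps\rceil$ and try all sequences $v_1,\dots,v_p$ of distinct vertices with $p\leq\ell$.
Classify the other vertices by their neighbors in the sequence.
Whether \eqref{eq:witness} holds depends only on how many vertices $S$ takes from each of the at most $2^\ell$ classes.
So it suffices to test $(n+1)^{2^\ell}$ choices of $S$.
We obtain a solution of value at least $\min\{\ell,\opto\}$, which gives the ratio $n/\ell\leq\eps n$.
Lemma~\ref{lem:opcl} covers \maxcl.
\end{proof}

\begin{proposition}\label{prop:converse}
If $\fpt=\wone$, then \maxop and \maxcl with arbitrary thresholds have an $o(n)$-approximation in fpt-time.
\end{proposition}

\begin{proof}
Equip $G$ with the unary relations $\{v:\thr(v)\leq j\}$ for $0\leq j\leq k+p$.
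For each size of $S$, the existence of $S$ and $v_1,\dots,v_p$ satisfying \eqref{eq:witness} is expressed by an existential first-order sentence.
Its length is bounded by a computable function of $k+p$.
If $\fpt=\wone$, such sentences can be decided in fpt-time w.r.t.\ $k+p$.
A witness can then be found by fixing the variables one at a time with further unary relations.

Hence, for any $\ell$, a solution of value at least $\min\{\ell,\opto\}$ can be computed in time $f(k+\ell)\,n^{O(1)}$, where we may take $f$ increasing and time constructible.
Let $\ell(n)$ be the largest $\ell\geq1$ with $f(2\ell)\leq n$, or $1$ if there is none.
This function is nondecreasing, unbounded and computable in time polynomial in $n$.
Moreover, $f(k+\ell(n))\leq f(2k)+n$.
So we obtain the ratio $n/\ell(n)$ in fpt-time, and Lemma~\ref{lem:opcl} again covers \maxcl.
\end{proof}

Together with Theorem~\ref{th:two}, this shows that for thresholds two, an $o(n)$-approximation in fpt-time exists if and only if $\fpt=\wone$.

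\section{Conclusions}\label{sec:concl}

Assuming $\fpt\neq\wone$, we determined the order of the best approximation ratio of \maxop and \maxcl for thresholds two and for majority thresholds, both in polynomial time and in fpt-time.
The two kinds of thresholds behave alike at the scale $n^{1-\eps}$, but only majority thresholds allow a sublinear ratio.

Some questions remain.
We do not know whether the assumption $\fpt\neq\wone$ is necessary in Theorem~\ref{th:maj}, or whether the second part of Theorem~\ref{th:poly} holds on bipartite graphs.
Our lower bounds also do not address unanimity thresholds, for which~\cite{BCNS14a} asks whether a constant ratio is achievable in fpt-time.

\end{document}
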